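# Sharp Asymptotic Cost of Skewness and Overestimation in Acyclic MDPs with Non-negative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A state value estimated along a long chain is approximately log-normal, so its median falls short of its mean by a factor of about $e^{\sigma^2/2}$. We determine how much of this error, and of the overestimation caused by maximisation, any algorithm can avoid. We consider MDPs with non-negative rewards whose transition graph is known and acyclic apart from self-loops. Unknown forward probabilities are bounded below, and each state-action pair is observed $m$ times. For every fixed $m$, as the number of uncertain steps grows, we find the exact minimax logarithmic loss per step in value estimation, policy selection and planning. All three are given by one family of convex programs and are attained by Bellman equations with reweighted counts. For two one-parameter families of dynamics, we obtain closed forms as $m$ and $\sigma$ grow. The minimax error of a log-value is then $\sigma^2/4$, and two policies whose values differ by nearly $e^{\sigma^2/2}$ can be impossible to rank. The optimal planner replaces the max operator by an $\ell_q$ norm, and its worst-case return can be exponentially better than that of every planner with a deterministic output.

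## 1 Introduction

A reinforcement learning (RL) agent [1] ranks its options by estimated values, and these can mislead it in two directions. Maximising over noisy estimates causes overestimation [2, 3]. Multiplying noisy estimates along a path causes underestimation. Zhang, Tang and Yao [4] argued that estimated path-wise values are approximately log-normal, and showed that their skewness can make an agent choose worse than at random. They attributed the effect to the dynamics rather than to the algorithm, and asked how it could be reduced.

Their analysis concerns the ordinary Bellman estimator, so it leaves open whether a different algorithm could avoid the effect. On a single chain, a simple correction does remove it to leading order. Existing optimality results do not settle the general case. Minimax bounds [5, 6] and instance-dependent bounds [7] concern additive error, and their error terms can far exceed the value itself when the reward is many uncertain steps away. Relative error is well understood for partition functions whose sampled weights are observed exactly [8, 9], but in RL the weights are noisy.

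This paper answers the question with sharp leading constants. We assume non-negative rewards, a known graph without cycles other than self-loops, a lower bound on the unknown forward probabilities, and $m$ observations per state-action pair. Suppose that paths have at most $L$ uncertain steps and that the agent has $e^{\kappa L}$ choices. We define a function $\Phi$ by a convex program involving a single transition. For every fixed $m$, as $L\to\infty$, the minimax logarithmic losses per step converge to

$$
\underbrace{\frac12\inf_{q\ge1}\frac{\kappa+\Phi(q)}{q}}_{\text{estimation}},\qquad
\underbrace{\inf_{q\ge1}\frac{\kappa+\Phi(q)}{q}}_{\text{selection}},\qquad
\underbrace{\min\Big\{\kappa,\ \inf_{q\ge1}\frac{\kappa+\Phi(q)}{q+1}\Big\}}_{\text{planning}}.
$$

The cost of skewness is the case $\kappa=0$, and the cost of maximisation takes over as $\kappa$ grows.

Several ingredients have precedents. Power-mean backups were used in tree search [10], soft backups were proposed against noise [11], and our policy for $q=1$ resembles that of a flow network [12]. Stochastic policies are known to help in bandits with few observations [13]. Our lower bounds use planted paths and truncated likelihood ratios, as in [14], and matching an estimator to a lower bound by convex duality follows [15, 16]. To our knowledge, the three limits and the optimality of the $\ell_q$ planner are new.

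Section 3 proves these limits. Section 4 expresses them through the log-normal parameter $\sigma$ and discusses countermeasures. Section 5 treats MDPs of polynomial size and MDPs with a fixed number of actions.

## 2 Preliminaries

An MDP has finitely many states, a start state $s_0$, finite action sets $A(s)$, a discount factor $\gamma\in(0,1]$, and an absorbing trap without reward. A reward $R(s)\ge0$ is paid when $s$ is first entered. An *edge* is a triple $e=(s,a,s')$ with $P(s'|s,a)>0$, where $s'$ is neither $s$ nor the trap. We assume that the edges form no cycle. This includes finite-horizon MDPs with time-indexed states, and the chains $M_0$ of [4].

Each state is *known* or *uncertain*. A known state has given transition probabilities and no self-loop. It may represent a start distribution, a decision, or the randomisation of a policy. The parameter and the *gain* of an edge are

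$$
\theta_e=(\theta^+,\theta^0)=\big(P(s'|s,a),\,P(s|s,a)\big),\qquad g(\theta)=\frac{\gamma\theta^+}{1-\gamma\theta^0}.
$$

The gain is the dynamic effect $D_j$ of [4] in these chains. Edges leaving uncertain states are called uncertain. Their parameters lie in a fixed non-empty compact set $\Theta\subset\{\theta^+>0,\ \theta^0\ge0,\ \theta^++\theta^0\le1\}$.

The learner may randomise. It is given the graph, the rewards, the known transitions, $\gamma$, $\Theta$, and the transition counts from $m$ independent observations of each state-action pair. For an uncertain edge, let $Y_e$ be the pair of counts of $s'$ and $s$. It takes values in a finite set $\mathcal Y$, and its law $P_{\theta_e}$ depends only on $\theta_e$.

A Markov policy draws an action on entering a state and repeats it until it leaves. For a path $\omega$ of edges from $s_0$, possibly empty, let $v_\omega$ be the product of its gains times the reward of its last state. Let $x^\pi_\omega$ be the product of the probabilities $\pi(a|s)$ along it. The value of $\pi$ at $s_0$ is

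$$
V^\pi=\sum_\omega x^\pi_\omega v_\omega. \tag{1}
$$

The optimal value $V^*$ is attained by a deterministic Markov policy $\pi^*$.

Let $\mathcal M(L,N)$ contain all such MDPs with $V^*>0$ in which every path has at most $L$ uncertain edges and satisfies $\prod_{(s,a,s')\in\omega}|A(s)|\le N$. We write $K=\ln N$ and study three problems.

* **Estimation.** For an MDP in $\mathcal M(L,N)$, output $T>0$. The loss is $|\ln(T/V^*)|$. The case $N=1$ is policy evaluation.
* **Selection.** For an MDP with at most $L$ uncertain edges per path, choose one of $N\ge2$ given Markov policies, not all of value zero. The loss of choosing $\hat\pi$ is $\ln(\max_\pi V^\pi/V^{\hat\pi})$, with the maximum over the given policies.
* **Planning.** For an MDP in $\mathcal M(L,N)$, output any policy $\hat\pi$, possibly stochastic and history-dependent. The loss is $\ln(V^*/V^{\hat\pi})$.

Fix $\alpha\in(0,1/2)$. The minimax losses $\rho_{\rm est}$, $\rho_{\rm sel}$ and $\rho_{\rm plan}$ are the infima of the losses that a learner can guarantee with probability $1-\alpha$ on every instance.

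We use Sion's minimax theorem [17]. Let $F(u,z)$ be a real function on a product of convex sets, one of which is compact. If $F$ is upper semicontinuous and quasi-concave in $u$, and lower semicontinuous and quasi-convex in $z$, then $\sup_u\inf_zF=\inf_z\sup_uF$.

## 3 Minimax Losses of Estimated State Values

The analysis has three steps. We first bound the losses of a reweighted Bellman equation. We then bound the losses of all learners from below by hiding a valuable chain among poor ones. Finally, we show that the two bounds are dual.

### 3.1 Reweighting the Bellman Equation

**Definition 3.1.** A function $w:\mathcal Y\to(0,\infty)$ is *calibrated* if $\mathbb E_\theta\ln w(Y)\ge\ln g(\theta)$ for all $\theta\in\Theta$. For $q\ge1$, let

$$
\varphi(q,w)=\max_{\theta\in\Theta}\ln\mathbb E_\theta\Big(\frac{w(Y)}{g(\theta)}\Big)^q,\qquad
\Phi(q)=\inf_{w\text{ calibrated}}\varphi(q,w).
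$$

This is a convex program in $\ln w$. By Jensen's inequality, $\varphi\ge0$ for calibrated $w$.

Fix $q$ and a calibrated $w$. Let $\hat g_e=w(Y_e)$ on uncertain edges, and let $\hat g_e$ be the true gain on the others. Solve backwards

$$
Q(s,a)=\sum_{e=(s,a,s')}\hat g_e\,U(s'),\qquad
U(s)=R(s)+\Big(\sum_aQ(s,a)^q\Big)^{1/q}.
$$

Let $\pi_q(a|s)\propto Q(s,a)^q$, choosing uniformly if all these numbers vanish. Let $\pi_u$ be the uniformly random policy. Our planner outputs the policy $\bar\pi$ that tosses a fair coin at the start and then follows $\pi_q$ or $\pi_u$.

Write $U=U(s_0)$, $Z_\omega=\prod_{e\in\omega}\hat g_e/g(\theta_e)$, and

$$
W^\pi=\sum_\omega x^\pi_\omega v_\omega\min(Z_\omega,1).
$$

**Lemma 3.2.** *For every data set,*

$$
U^q\le(V^{\pi_q})^{q-1}\sum_\omega v_\omega Z_\omega^q,\qquad
W^{\pi^*}\le U,\qquad
(W^{\pi^*})^{q+1}\le V^{\pi_q}U^q.
$$

*Proof.* Write $x=x^{\pi_q}$, and take $0^0=1$. We have $\|Q(s,\cdot)\|_q=\sum_a\pi_q(a|s)^{1-1/q}Q(s,a)$. Unrolling the recursion gives

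$$
U=\sum_\omega x_\omega^{1-1/q}v_\omega Z_\omega=\sum_\omega(x_\omega v_\omega)^{1-1/q}(v_\omega Z_\omega^q)^{1/q}.
$$

Hölder's inequality and (1) give the first claim.

Let $\sum^*$ run over paths that follow $\pi^*$ and have $v_\omega>0$. These have $x_\omega>0$, since $w>0$. We claim that

$$
{\sum}^*\,v_\omega Z_\omega x_\omega^{-1/q}\le U. \tag{2}
$$

Let $F(s)$ be the same sum for paths starting at $s$, and let $a=\pi^*(s)$. If $Q(s,a)=0$, then $F(s)=R(s)\le U(s)$. Otherwise, backward induction gives

$$
F(s)\le R(s)+\pi_q(a|s)^{-1/q}Q(s,a)=U(s).
$$

This proves (2), and the second claim follows because $x_\omega\le1$.

Finally, put $u_\omega=v_\omega\min(Z_\omega,1)$. By Hölder's inequality, (1) and (2),

$$
W^{\pi^*}={\sum}^*(u_\omega x_\omega)^{\frac1{q+1}}\big(u_\omega x_\omega^{-1/q}\big)^{\frac q{q+1}}\le(V^{\pi_q})^{\frac1{q+1}}U^{\frac q{q+1}}.\qquad\square
$$

**Lemma 3.3.** *Let $\tau^2=\max_\theta\mathrm{Var}_\theta[\ln w(Y)]$, $\eta=\tau\sqrt L/\alpha$, and $J=K+L\varphi(q,w)+\ln(2/\alpha)$. Then*

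$$
2\rho_{\rm est}\le\frac Jq+\eta,\qquad
\rho_{\rm sel}\le\frac Jq+\eta,\qquad
\rho_{\rm plan}\le\min\Big\{K,\ \frac J{q+1}+\eta\Big\}+\ln2.
$$

*Proof.* The edges of a path leave distinct states, so their counts are independent. Hence $\mathbb EZ_\omega^q\le e^{L\varphi}$. Also, $\ln Z_\omega$ has non-negative mean and variance at most $L\tau^2$, so its negative part has mean at most $\tau\sqrt L/2$.

For a fixed $\pi$ with $V^\pi>0$, average these negative parts with weights $x^\pi_\omega v_\omega/V^\pi$. Markov's and Jensen's inequalities give

$$
\Pr\big(W^\pi\ge e^{-\eta}V^\pi\big)\ge1-\alpha/2. \tag{3}
$$

In $\mathcal M(L,N)$ we have $V^*\le\sum_\omega v_\omega\le NV^{\pi_u}$. Thus, with probability at least $1-\alpha/2$,

$$
\sum_\omega v_\omega Z_\omega^q\le e^JV^{\pi_u}.
$$

Suppose that this event and the event in (3) for $\pi^*$ both hold. Lemma 3.2 gives $e^{-\eta}V^*\le U\le e^{J/q}V^*$, so a constant multiple of $U$ proves the estimation bound. It also gives

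$$
(e^{-\eta}V^*)^{q+1}\le e^J(V^{\pi_q})^qV^{\pi_u}\le e^J(2V^{\bar\pi})^{q+1}.
$$

Together with $V^*\le2NV^{\bar\pi}$, this proves the planning bound.

For selection, choose the policy with the largest $\hat V^\pi=\sum_\omega x^\pi_\omega v_\omega Z_\omega$. Jensen's inequality gives $\mathbb E(\hat V^\pi)^q\le e^{L\varphi}(V^\pi)^q$. So with probability at least $1-\alpha/2$, all $N$ policies satisfy $\hat V^\pi\le e^{J/q}V^\pi$. Since $\hat V^\pi\ge W^\pi$, applying (3) to the best policy finishes the proof. $\square$

### 3.2 Hiding a Chain among Decoys

A *chain* consists of $L$ uncertain states in a row, followed by a goal with reward 1. Each of these states has one action and one edge, and any remaining probability leads to the trap. The value of a chain with parameters $\theta_1,\dots,\theta_L$ is $\prod_ig(\theta_i)$.

**Definition 3.4.** Let $B\ge1$. An *$(X,B,\delta)$-decoy* is a pair of priors $\Pi_0,\Pi_1$ on $\Theta^L$, with induced data laws $H_0,H_1$, such that for some $v>0$:

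1. under $\Pi_0$, the chain has value at most $v$;
2. under $\Pi_1$, it has value at least $ve^X$ with probability at least $1-\delta$;
3. some measure $H'$ of mass at least $1-\delta$ satisfies $H'\le H_1$ and $H'\le BH_0$.

**Lemma 3.5.** *If an $(X,B,\delta)$-decoy exists and $\alpha+3\delta<1/2$, then $2\rho_{\rm est}$ and $\rho_{\rm sel}$ are both at least*

$$
X-(\ln B-K)_+-\ln(2/\delta^2).
$$

*Moreover, with $B'=(1+K)B$,*

$$
\rho_{\rm plan}\ge\min\Big\{K,\ X,\ \frac{X+K-\ln B'}2\Big\}-\ln(5/\delta).
$$

*Proof.* Let $s_0$ be a known state with $N$ actions. Each action leads uniformly to one of its own $k$ chains. We omit the common factor $\gamma$ of this first step.

Under the *null* prior, all $Nk$ chains are drawn independently from $\Pi_0$. Under the *planted* prior, one uniformly chosen chain is drawn from $\Pi_1$ instead. An action without a planted chain has value at most $v$. With probability at least $1-\delta$, the planted chain has value at least $ve^X$, and its action has value at least $ve^X/k$.

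Let $\ell=dH'/dH_0\in[0,B]$, and let $\Lambda_j$ be the average of $\ell$ over the chains of action $j$. Under the null prior, with expectation $\mathbb E_0$, the $\Lambda_j$ are independent. Their mean lies in $[1-\delta,1]$, and their variance is at most $B/k$.

Under the planted prior, the joint law of the planted action $j$ and the data dominates the measure whose density is $\Lambda_j/N$ with respect to the null data law. This measure misses mass at most $\delta$. Suppose that the learner gives probability $x_j$ to action $j$. Under this measure, the probability given to the planted action has integral

$$
\frac1N\mathbb E_0\sum_jx_j\Lambda_j\le\frac1N\mathbb E_0\max_j\Lambda_j. \tag{4}
$$

*Estimation.* Take $k=\lceil B/(N\delta^2)\rceil$, so that $\ln k\le(\ln B-K)_++\ln(2/\delta^2)$. The total variation distance between the two data laws is at most

$$
\mathbb E_0\Big(1-\frac1N\sum_j\Lambda_j\Big)_+\le\delta+\sqrt{\frac B{Nk}}\le2\delta.
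$$

If an estimator guaranteed a loss below $(X-\ln k)/2$, comparing it with $v\sqrt{e^X/k}$ would distinguish the priors with total error at most $2\alpha+\delta$. This is impossible, since $2\alpha+\delta<1-2\delta$.

*Selection.* Use the same $k$, with the $N$ actions as the given policies. Then

$$
\mathbb E_0\max_j\Lambda_j\le1+\Big(\sum_j\mathrm{Var}_0[\Lambda_j]\Big)^{1/2}\le1+N\delta.
$$

By (4), the planted action is chosen with probability at most $1/N+2\delta$. The loss is therefore at least $X-\ln k$ with probability at least $1/2-3\delta>\alpha$.

*Planning.* Let $k$ be arbitrary for now. Since $e^{\ell/B}\le1+2\ell/B$, we have $\mathbb E_0e^{k\Lambda_j/B}\le e^{2k/B}$. Summing over $j$ and applying Jensen's inequality gives $\mathbb E_0\max_j\Lambda_j\le2+BK/k$.

When the planted chain has value at least $ve^X$ and belongs to action $j$, we have $V^{\hat\pi}/V^*\le ke^{-X}+x_j$. By (4) and Markov's inequality, with probability at least $1-3\delta$,

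$$
\frac{V^{\hat\pi}}{V^*}\le ke^{-X}+\frac1\delta\Big(\frac2N+\frac{B'}{Nk}\Big).
$$

For $k=\lceil(B'e^X/N)^{1/2}\rceil$, the right side is at most $\frac5\delta\max\{N^{-1},\,e^{-X},\,(B'e^{-X}/N)^{1/2}\}$. $\square$

### 3.3 Matching the Two Bounds

Let $\nu$ be a probability measure on $\Theta$, and let $\mu$ be one on $\Theta\times\mathcal Y$ with first marginal $\mu_\Theta$. Define

$$
G=\int\ln g\,d\nu-\int\ln g\,d\mu_\Theta,\qquad
C=\int\mathrm{KL}\big(\mu(\cdot|\theta)\,\|\,P_\theta\big)\,\mu_\Theta(d\theta).
$$

The pair $(\nu,\mu)$ is *matched* if $C<\infty$ and the second marginal of $\mu$ is $\int P_\theta\,\nu(d\theta)$. Thus $\mu$ describes a poor chain whose observations look like typical observations of a good chain drawn from $\nu$.

**Lemma 3.6.** *For each matched pair there is $c>0$ such that, for all $L$ and $\delta\in(0,1)$, an $(LG-\epsilon,\ e^{LC+\epsilon},\ \delta)$-decoy exists with $\epsilon=c\sqrt{L\ln(2/\delta)}$.*

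*Proof.* The mean of an integrable finite-dimensional random vector is a convex combination of finitely many of its values. Apply this to

$$
\big(\mu(\cdot|\theta),\ \ln g(\theta),\ \mathrm{KL}(\mu(\cdot|\theta)\|P_\theta)\big).
$$

We may then assume that $\mu$ has finite support, without changing $G$, $C$ or its second marginal. The function $\iota(\theta,y)=\ln(\mu(y|\theta)/P_\theta(y))$ is bounded on that support.

Set $\ln v=L\int\ln g\,d\mu_\Theta+\epsilon/2$. Let $\Pi_1=\nu^{\otimes L}$, and let $\Pi_0$ be $\mu_\Theta^{\otimes L}$ conditioned on $\prod_ig(\theta_i)\le v$. Let

$$
\mathcal E=\Big\{\prod_ig(\theta_i)\le v,\ \ \sum_i\iota(\theta_i,Y_i)\le LC+\epsilon\Big\},\qquad
H'(y)=\mu^{\otimes L}(\mathcal E\cap\{Y=y\}).
$$

For large $c$, Hoeffding's inequality gives property 2 and $\mu^{\otimes L}(\mathcal E)\ge1-\delta$. Since the pair is matched, $H'\le H_1$. Finally,

$$
H_0(y)\ge\sum_{\theta:(\theta,y)\in\mathcal E}\ \prod_i\mu(\theta_i,y_i)e^{-\iota(\theta_i,y_i)}\ge e^{-LC-\epsilon}H'(y).\qquad\square
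$$

**Lemma 3.7.** *For $q\ge1$, $\Phi(q)$ is the supremum of $qG-C$ over matched pairs.*

*Proof.* For arbitrary $(\nu,\mu)$ and $f\in\mathbb R^{\mathcal Y}$, let

$$
\mathcal L=qG-C+q\Big(\mathbb E_\mu f(Y)-\int\mathbb E_\theta f(Y)\,\nu(d\theta)\Big).
$$

The infimum over $f$ is $qG-C$ for matched pairs and $-\infty$ otherwise. By the Gibbs variational formula,

$$
\sup_{\nu,\mu}\mathcal L=q\max_\theta\big[\ln g(\theta)-\mathbb E_\theta f\big]+\varphi(q,e^f).
$$

This expression does not change when a constant is added to $f$. Its first term is non-positive exactly when $e^f$ is calibrated, and a shift makes that term zero. Its infimum over $f$ is therefore $\Phi(q)$.

The pairs $(\nu,\mu)$ form a weakly compact convex set. The quantity $C$ is the relative entropy of $\mu$ with respect to $\mu_\Theta(d\theta)P_\theta(y)$, a continuous linear image of $\mu$. Hence $C$ is convex and lower semicontinuous. Sion's theorem, applied to the real function $e^{\mathcal L}$, exchanges the infimum and the supremum. $\square$

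**Theorem 3.8.** *In the setting of Section 2, fix $m\ge1$, $\Theta$, $\gamma$ and $\alpha$. Let $L\to\infty$ with $K/L\to\kappa\in[0,\infty)$, and put*

$$
\Delta=\inf_{q\ge1}\frac{\kappa+\Phi(q)}q,\qquad \Delta'=\inf_{q\ge1}\frac{\kappa+\Phi(q)}{q+1}.
$$

*Then*

$$
\frac{\rho_{\rm est}}L\to\frac\Delta2,\qquad
\frac{\rho_{\rm sel}}L\to\Delta,\qquad
\frac{\rho_{\rm plan}}L\to\min\{\kappa,\Delta'\}.
$$

*Proof.* The upper bounds follow from Lemma 3.3 by letting $L\to\infty$ and then optimising over $w$ and $q$.

Let $\mathcal C\subset\mathbb R^2$ consist of the points $(G,C)$ of matched pairs, together with all points obtained by increasing $C$. It is convex, because $G$ is linear and $C$ is convex in the pair. It contains $(0,0)$. By Lemmas 3.5 and 3.6 with a fixed small $\delta$, the lower limits of $2\rho_{\rm est}/L$ and $\rho_{\rm sel}/L$ are at least

$$
\sup_{\mathcal C}\min\{G,\ G+\kappa-C\}=\inf_{t\in[0,1]}\sup_{\mathcal C}\big[G+t(\kappa-C)\big].
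$$

The equality is Sion's theorem. At $t=1/q$, Lemma 3.7 shows that the inner supremum is $(\kappa+\Phi(q))/q$. At $t=0$ it is $\sup G$, which is at least $\Delta$ because $\Phi(q)\le q\sup G$. So the displayed quantity is $\Delta$.

Similarly, the lower limit of $\rho_{\rm plan}/L$ is at least the minimum of $\kappa$ and

$$
\sup_{\mathcal C}\min\Big\{G,\ \frac{G+\kappa-C}2\Big\}=\inf_{t\in[0,1/2]}\sup_{\mathcal C}\big[(1-t)G+t(\kappa-C)\big].
$$

At $t=1/(q+1)$ the inner supremum is $(\kappa+\Phi(q))/(q+1)$, and at $t=0$ it is $\sup G\ge\Delta'$. So this quantity is $\Delta'$. $\square$

## 4 Cost of Skewness, and Limits of Countermeasures

This section expresses the losses through the log-normal parameter $\sigma$, and then discusses what they imply for algorithms.

### 4.1 Impact of Parameter $\sigma$ and the Number of Choices

Fix $p\in(0,1)$, and write $\theta$ for the forward probability, which ranges over $[p,1]$. In the *trap family*, there are no self-loops. In the *loop family*, the agent stays in place with probability $1-\theta$, and $\gamma<1$. The latter is the dynamics of the chains in [4].

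Let $h=\ln g$. In both families, $\theta(1-\theta)h'(\theta)^2$ decreases in $\theta$. Its maximum is

$$
\beta=\frac{1-p}p\quad\text{(trap)},\qquad
\beta=\frac{(1-p)(1-\gamma)^2}{p(1-\gamma+\gamma p)^2}\quad\text{(loop)}.
$$

Put $\sigma^2=\beta L/m$. To first order in $1/m$, this is the parameter given by Theorem 3.7 of [4] for the noisiest chain of the loop family.

**Lemma 4.1.** *In either family there are calibrated $w_m$ with $\tau^2=O(1/m)$ such that, as $m\to\infty$ with $1\le q=o(m)$,*

$$
\varphi(q,w_m)\le(1+o(1))\frac{\beta q^2}{2m}.
$$

*Proof.* Extend $h$ from $[p,1]$ to a smooth function on $[0,1]$. With $\hat\theta$ the observed forward frequency, set

$$
\ln w_m=h(\hat\theta)-\frac{h''(\hat\theta)\hat\theta(1-\hat\theta)}{2m}+cm^{-3/2}.
$$

Write $D=\hat\theta-\theta$ and $\ln w_m-h(\theta)=h'(\theta)D+\xi$. All bounds below are uniform in $\theta$.

Taylor's theorem gives $\mathbb E\xi=cm^{-3/2}+O(m^{-3/2})$, with the error independent of $c$. A large fixed $c$ therefore makes $w_m$ calibrated. Also $|\xi|=O(D^2+1/m)$, which gives $\tau^2=O(1/m)$. By Hoeffding's inequality, $m\xi$ has uniformly exponential tails. Hence, for $0\le\lambda=o(m)$,

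$$
\ln\mathbb Ee^{\lambda\xi}\le O\Big(\frac\lambda{m^{3/2}}+\frac{\lambda^2}{m^2}\Big),\qquad
\ln\mathbb Ee^{\lambda h'(\theta)D}\le\frac{\beta\lambda^2}{2m}+O\Big(\frac{\lambda^3}{m^2}\Big).
$$

The second bound is the expansion of the binomial cumulant generating function. Hölder's inequality with exponents $1+\varepsilon$ and $1+1/\varepsilon$ now gives $\varphi\le(1+\varepsilon)\beta q^2/(2m)+o(q^2/m)$ for each fixed $\varepsilon>0$. $\square$

**Theorem 4.2.** *Fix either family, $p$, $\gamma$ and $\alpha$. Let $m\to\infty$ and $\sigma\to\infty$, with $K=o(mL)$. Then $\rho_{\rm est}\sim\Gamma/2$ and $\rho_{\rm sel}\sim\Gamma$. If also $K\to\infty$, then $\rho_{\rm plan}\sim\Gamma'$. Here:*

| Range of $K$ | $\Gamma$ | $\Gamma'$ |
|---|---|---|
| $K\le\sigma^2/2$ | $\sigma^2/2+K$ | $K$ |
| $\sigma^2/2\le K\le3\sigma^2/2$ | $\sigma\sqrt{2K}$ | $\sigma^2/4+K/2$ |
| $K\ge3\sigma^2/2$ | $\sigma\sqrt{2K}$ | $\sigma\sqrt{\sigma^2+2K}-\sigma^2$ |

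*Proof.* For estimation and selection, take $q=\max\{1,\sqrt{2K}/\sigma\}$. Substitution gives

$$
\Gamma=\frac{K+q^2\sigma^2/2}q=q\sigma^2-\big(q^2\sigma^2/2-K\big)_+\ \ge\ \frac{q\sigma^2}2. \tag{5}
$$

For planning, take $q=\max\{1,\sqrt{1+2K/\sigma^2}-1\}$. Then $\Gamma'=\min\{K,\Gamma''\}$, where

$$
\Gamma''=\frac{K+q^2\sigma^2/2}{q+1}=\min\Big\{q\sigma^2,\ \frac{q\sigma^2+K-q^2\sigma^2/2}2\Big\}\ \ge\ \frac{q\sigma^2}4. \tag{6}
$$

In both cases $q=o(m)$ and $K\le\frac32q^2\sigma^2$. Lemmas 3.3 and 4.1 give the upper bounds, since $\eta=O(\sigma)=o(\sigma^2)$.

For the lower bounds, fix a small $\varepsilon>0$, and put

$$
z=(1-\varepsilon)q\sigma,\qquad d=z\sqrt{\frac{p(1-p)}{mL}}.
$$

Then $z\to\infty$ and $d\to0$. Let $\Pi_0$ give every step probability $p$, and let $\Pi_1$ give every step probability $p+d$. The log-ratio of the two chain values is $X=L(h(p+d)-h(p))\sim\sigma z$.

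Under $H_1$, the log-likelihood ratio has mean $(1+o(1))z^2/2$ and variance $O(z^2)$. Let $H'$ be $H_1$ restricted to where the ratio is at most $B$. For fixed small $\delta$, Chebyshev's inequality gives a decoy with $\ln B\sim z^2/2$. Eventually,

$$
X\ge(1-2\varepsilon)q\sigma^2,\qquad \ln B\le\ln B'\le q^2\sigma^2/2.
$$

By Lemma 3.5, (5) and (6), the lower bounds are at least $(1-8\varepsilon)$ times the claimed values, minus a constant. Let $\varepsilon\to0$. $\square$

The expression $\Gamma$ is also the free energy of Derrida's random energy model [18].

### 4.2 Impact on Countermeasures

The following statements hold in the regime of Theorem 4.2.

**Correcting the estimate.** On a single chain, the weights of Lemma 4.1 have logarithmic error $O(\sigma+Lm^{-3/2})=o(\sigma^2)$. No correction achieves this in general. Suppose that a policy evaluator guarantees $e^{-\rho_1}\le T/V\le e^{\rho_2}$ with probability $1-\alpha$. Rescaling it and taking $N=1$ shows that

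$$
\rho_1+\rho_2\ge(1-o(1))\,\sigma^2/2.
$$

The log-normal shortfall can thus be moved between underestimation and overestimation, but its worst-case total cannot be reduced.

**Balancing rewards.** Take $N=2$, and let $\delta\to0$ slowly in the proofs of Lemma 3.5 and Theorem 4.2. One policy is then better by a factor $e^{(1-o(1))\sigma^2/2}$, yet every learner picks it with probability at most $1/2+o(1)$ under the planted prior. This includes learners that first reshape the rewards, as suggested in [4].

**Randomising the policy.** In the hard instance, the deterministic policies are the $N$ actions. Every planner that outputs a deterministic policy therefore has worst-case loss at least $(1-o(1))\Gamma$, whether it is greedy, pessimistic or based on double estimation. At $K=\sigma^2/2$, such a planner can guarantee at most a fraction $e^{-(1+o(1))\sigma^2}$ of $V^*$. The $\ell_q$ planner guarantees $e^{-(1+o(1))\sigma^2/2}$.

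## 5 Restricted Domains

The instances of Lemma 3.5 may be exponentially large, and their decision comes before all uncertain steps. This section treats each of these features in turn.

**Proposition 5.1.** *Under the assumptions of Theorem 3.8, for each fixed $\varepsilon>0$, the lower bounds for estimation and planning hold up to $\varepsilon L$ on MDPs with $L^{O(1)}$ states and actions. The exponent may depend on $\varepsilon,m,\Theta,\gamma$ and $\kappa$.*

*Proof.* Fix a matched pair that is within $\varepsilon/4$ of the relevant supremum. Let $b=\lceil c_1\ln L\rceil$, $n=\lfloor L/b\rfloor$ and $\delta=L^{-2}$. Connect $n$ independent copies of the instance in Lemma 3.5 in series, each with chain length $b$ and $\lfloor N^{1/n}\rfloor$ actions. Only the last goal is rewarded. Each block has size $e^{O(b)}=L^{O(1)}$.

By Lemma 3.6, the error terms in each block are $O(\sqrt{b\ln L}+\ln L)+o(b)$. This is below $\varepsilon b/2$ when $c_1$ and $L$ are large.

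For estimation, compare the priors in which all blocks are null and all blocks are planted. Optimal values multiply across blocks, so the logarithmic gaps add. The total variation distance and the failure probabilities are $O(n\delta)\to0$.

For planning, let $x_j^{(t)}$ be the expected discounted weight of reaching block $t$ and choosing action $j$, divided by that of reaching block $t$. Then $V^{\hat\pi}$ is the product of the block values under the distributions $x^{(t)}$. Given all parameters and data outside block $t$, the vector $x^{(t)}$ is the output of a learner for that block. The planning bound therefore holds in all blocks with probability at least $1-3n\delta$, and the losses add. $\square$

**Proposition 5.2.** *Consider the trap family with horizon $L$ and at most $A$ actions per state, where $A\ge2$ is fixed. As $m\to\infty$ and $L/m\to\infty$, the minimax planning loss is*

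$$
(1+o(1))\,L\sqrt{\frac{2(1-p)\ln A}{pm}}.
$$

*Proof.* The upper bound is Theorem 4.2 with $K=L\ln A$.

For the lower bound, take an $A$-ary tree of depth $L$ with reward 1 at its leaves. Each action leads to its child or to the trap. Under the null law, all edges have probability $p$. Fix a small $\varepsilon>0$, and plant a uniformly random root-to-leaf path whose edges have probability $p+d$, where

$$
d^2=\frac{2(1-2\varepsilon)p(1-p)\ln A}m.
$$

On a planted edge, the log-likelihood ratio has mean $(1-2\varepsilon+o(1))\ln A$ and bounded variance.

Let $t=\lceil\varepsilon L\rceil$, and let $\ell_j(i)$ be the likelihood ratio of the first $j$ edges towards leaf $i$. Let $\mathcal E_i$ be the event that $\ell_j(i)\le A^{(1-\varepsilon)j}$ for all $t\le j\le L$. By Kolmogorov's maximal inequality, it holds for the planted leaf with probability $1-o(1)$.

For a node $u$ at depth $t$, let $\Lambda_u$ be the average of $\ell_L(i)\mathbf 1_{\mathcal E_i}$ over the leaves below $u$. Two leaves sharing exactly $j$ edges contribute a product whose null mean is at most $A^{(1-\varepsilon)j}$. Such pairs form a fraction at most $A^{t-j}$ of the pairs below $u$. Hence $\mathbb E_0\Lambda_u^2\le LA^{(1-\varepsilon)t}$.

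Let $x$ be the probability that the output policy chooses the first $t$ planted actions. Its expectation on the above event is at most

$$
A^{-t}\,\mathbb E_0\max_u\Lambda_u\le A^{-t}\Big(\sum_u\mathbb E_0\Lambda_u^2\Big)^{1/2}\le\sqrt L\,A^{-\varepsilon t/2}.
$$

Thus, with probability $1-o(1)$,

$$
\frac{V^{\hat\pi}}{V^*}\le A^{-\varepsilon t/4}+\Big(\frac p{p+d}\Big)^{L-t}.
$$

Since $d\to0$ and $Ld\to\infty$, the second term dominates, and the loss is at least $(1-\varepsilon-o(1))Ld/p$. Let $\varepsilon\to0$. $\square$

## 6 Conclusion and Future Work

For the MDPs of Section 2, one function $\Phi$ determines the asymptotic minimax losses of estimation, selection and planning at every fixed sample size. In the log-normal regime, the shortfall $\sigma^2/2$ identified in [4] is, to leading order, the worst-case uncertainty that the observations leave about a log-value. Reweighted Bellman equations attain all three limits, using a norm in place of the maximum for planning.

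Our upper bounds do not cover longer cycles, along which observations are reused. Our lower bounds assume that the number of observations is fixed in advance, and an adaptive learner could discard decoys early. Finding the sharp constants in these two settings remains open.

## References

[1] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 1998.

[2] H. van Hasselt. Double Q-learning. In *Advances in Neural Information Processing Systems*, 2010.

[3] J. E. Smith and R. L. Winkler. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, 52(3), 2006.

[4] L. Zhang, K. Tang, and X. Yao. Log-normality and skewness of estimated state/action values in reinforcement learning. In *Advances in Neural Information Processing Systems*, 2017.

[5] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

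[6] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. In *Advances in Neural Information Processing Systems*, 2020.

[7] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337, 2020.

[8] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

[9] A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

[10] T. Dam, P. Klink, C. D'Eramo, J. Peters, and J. Pajarinen. Generalized mean estimation in Monte-Carlo tree search. In *International Joint Conference on Artificial Intelligence*, 2020.

[11] R. Fox, A. Pakman, and N. Tishby. Taming the noise in reinforcement learning via soft updates. In *Uncertainty in Artificial Intelligence*, 2016.

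[12] E. Bengio, M. Jain, M. Korablyov, D. Precup, and Y. Bengio. Flow network based generative models for non-iterative diverse candidate generation. In *Advances in Neural Information Processing Systems*, 2021.

[13] R. Zhang, Y. Zhai, and A. Zanette. Is offline decision making possible with only few samples? Reliable decisions in data-starved bandits via trust region enhancement. arXiv preprint, 2024.

[14] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36(4), 2008.

[15] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37(5A), 2009.

[16] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[17] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

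[18] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24(5), 1981.
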